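# A sharp growth threshold for line search secant methods that update along the full trial step

Claude

*Autonomous unpublished manuscript*

**Abstract**

The line search filter secant method of Wang, Cai and Zhu updates its BFGS matrix with the gradient at the end of the full horizontal step, even when the line search rejects that step. We determine how fast the objective may grow if this rule is to be safe. We treat linear equality constraints, a feasible starting point, and a positive definite initial matrix that preserves the null space of the constraints, such as the identity. Suppose that the restriction of the objective to the feasible set has a positive definite, locally Lipschitz Hessian and lies between positive multiples of $\|x\|^p$ and $\|x\|^q$ at infinity, where $1\le p\le q$. If $q\le 2p$, the iterates converge Q-superlinearly to the solution, and the matrices and their inverses stay bounded. For every $q>2p$ there is a smooth problem, in a dimension depending on $p$ and $q$, on which the iterates converge to a nonstationary point, although the objective is quadratic on the initial level set. For strongly convex objectives the threshold is therefore quartic growth.

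**Keywords:** secant method; BFGS update; line search; filter method; global convergence; growth condition.

**AMS Classification:** 90C53, 90C25, 65K05.

## 1 Introduction

This paper is concerned with the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to } c(x)=0, \tag{1.1}$$

where $f$ is convex and twice continuously differentiable, and $c:\mathbb R^n\to\mathbb R^m$ is affine with $A=\nabla c$ of rank $m<n$.

The secant methods of Fontecilla [6], designed for general equality constraints, split each step into a horizontal part $u_k$ and a vertical part $v_k$. Wang, Cai and Zhu [15] globalized them with the line search filter technique of Wächter and Biegler [14]. Their iteration has the form

$$x_{k+1}=x_k+\alpha_k(u_k+v_k), \tag{1.2a}$$
$$y_k=P_k\big[\nabla_x\mathcal L(x_k+u_k,\lambda_{k+1})-\nabla_x\mathcal L(x_k,\lambda_{k+1})\big], \tag{1.2b}$$
$$W_{k+1}=\mathrm{BFGS}(u_k,y_k,W_k), \tag{1.2c}$$

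where $\mathcal L$ is the Lagrangian and $P_k$ is a projection onto the null space of the constraint Jacobian. Their convergence theory assumes that the matrices $W_k$ are bounded, and uniformly positive definite on that null space.

The step size $\alpha_k$ does not appear in (1.2b). The line search controls the iterates, but it does not control the points $x_k+u_k$ at which curvature is measured. A poor matrix can send such a point far away, and the gradient found there determines the next matrix. We ask whether this feedback can destroy convergence, and for which objectives.

For the usual BFGS method, which updates along the accepted step, the question does not arise. Powell [10] proved convergence for convex functions with a Wolfe search, and Byrd and Nocedal [2] for uniformly convex functions with backtracking. The growth of $f$ at infinity is irrelevant to both results. Global complexity bounds are given in [8, 12]. The counterexamples in [3, 4, 9] are nonconvex, and those in [16] are nonsmooth.

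Updates along rejected steps occur in trust region methods [1] and in the BFGS iteration without line search of Guo and Lewis [7]. Lengthened steps are used in [17] to cope with noise. The closest result is the trace and determinant estimate of [2]. It applies to arbitrary pairs for which $y_k^Tu_k/\|u_k\|^2$ is bounded away from zero and $\|y_k\|^2/y_k^Tu_k$ is bounded. It therefore covers the pair (1.2b) when $f$ is strongly convex with a *globally* Lipschitz gradient. We know of no earlier analysis of this pair when the curvature of $f$ is unbounded.

We answer the question for feasible starting points and initial matrices that preserve the null space of $A^T$. Suppose that the restriction of $f$ to the feasible set has a minimizer and a positive definite, locally Lipschitz Hessian.

* If the outer radius of each large level set is at most a constant times the *square* of its inner radius, the method converges Q-superlinearly. The bounds on $W_k$ assumed in [15] then hold automatically (Theorems 3.1 and 4.1). This covers growth between $\|x\|^p$ and $\|x\|^{2p}$, and in particular every strongly convex quartic polynomial.
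* If $q>2p$, there is a $C^\infty$ function with growth between $\|x\|^p$ and $\|x\|^q$ on which the method, started with $W_0=I$, converges to a nonstationary point (Theorem 5.1). For $p\ge2$ this function is strongly convex.

The convergence proof replaces the potential of [2] by a combination of log-determinants that is insensitive to large eigenvalues of $W_k$. Log-determinant potentials are also used in [13]. The monotonicity of ours on quadratics reflects Fletcher's observation [5] that the update moves the relative eigenvalues towards one. The recurrence in Lemma 3.4 is related to Powell's analysis [11] of unit steps on quadratics in two variables. As in [3, 9], the counterexample is obtained by constructing the orbit first and the function afterwards.

Section 2 derives the form that the algorithm takes on (1.1). Convergence is proved in Section 3 and its rate in Section 4. Section 5 contains the counterexample.

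## 2 Algorithm

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|\xi\|_G=(\xi^TG\xi)^{1/2}$, $g=\nabla f$ and $g_k=g(x_k)$. Let $N=n-m$, and let the columns of $Z$ be an orthonormal basis of $\mathcal N=\ker A^T$.

Consider Algorithm A of [15] with $c(x_0)=0$ and a symmetric positive definite $W_0$ such that $W_0\mathcal N=\mathcal N$. As in Assumption G2 of [15], ill-conditioning does not trigger the restoration phase at a feasible point.

Suppose that $c(x_k)=0$ and $W_k\mathcal N=\mathcal N$. The vertical step and the second order correction vanish. So does the residual in the inexact solve, since it is bounded by a multiple of $\|c(x_k)\|$. The orthogonal and oblique projections allowed in [15] both equal $ZZ^T$. Hence, for every choice of multiplier,

$$u_k=-Z(Z^TW_kZ)^{-1}Z^Tg_k,\qquad y_k=ZZ^T\big(g(x_k+u_k)-g_k\big).$$

All trial points are feasible. The switching condition holds for every step size, the minimal step size is zero, and the filter is not augmented. Only the Armijo test remains. Since $W_ku_k$ and $y_k$ lie in $\mathcal N$, the update changes only the block $Z^TW_kZ$, and $W_{k+1}\mathcal N=\mathcal N$.

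By induction, all variants of the method reduce to one iteration on the feasible set. We identify that set with $\mathbb R^N$ and keep the letters $f,g,x,W$ for the restricted objects.

**Algorithm B**

1. Choose $x_0\in\mathbb R^N$, a symmetric $W_0\succ0$, $\beta\in(0,\frac12)$ and $\varsigma\in(0,1)$. Set $k=0$.
2. If $g_k=0$, stop. Otherwise set $u_k=-W_k^{-1}g_k$, $\gamma_k=-g_k^Tu_k$ and $\bar x_k=x_k+u_k$.
3. Let $\alpha_k$ be the largest of $1,\varsigma,\varsigma^2,\dots$ such that
$$f(x_k+\alpha_ku_k)\le f(x_k)-\beta\alpha_k\gamma_k, \tag{2.1}$$
and set $x_{k+1}=x_k+\alpha_ku_k$.
4. Set $y_k=g(\bar x_k)-g_k$, $\mu_k=y_k^Tu_k$ and
$$W_{k+1}=W_k-\frac{g_kg_k^T}{\gamma_k}+\frac{y_ky_k^T}{\mu_k}. \tag{2.2}$$
Increase $k$ by one and return to Step 2.

If $\nabla^2f\succ0$ everywhere, then $\mu_k>0$ and $W_{k+1}\succ0$. We shall use the standard identities

$$\det W_{k+1}=\frac{\mu_k}{\gamma_k}\det W_k, \tag{2.3a}$$
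$$W_{k+1}^{-1}=\Big(I-\frac{u_ky_k^T}{\mu_k}\Big)W_k^{-1}\Big(I-\frac{y_ku_k^T}{\mu_k}\Big)+\frac{u_ku_k^T}{\mu_k}. \tag{2.3b}$$

**Remark 1.** Algorithm B is invariant under invertible linear changes of variables, with $W_0$ transformed as a Hessian. The numbers $\alpha_k,\gamma_k,\mu_k$ are unchanged.

For $1\le p\le q$, let $\mathcal C(p,q)$ be the class of $C^2$ functions whose Hessian is locally Lipschitz and everywhere positive definite, and which satisfy

$$C^{-1}\|x\|^p\le f(x)\le C\|x\|^q$$

for some $C>0$ and all sufficiently large $\|x\|$.

## 3 Global convergence

We suppose that the algorithm does not stop, and we work under the following hypotheses.

**Assumptions G.**

* **G1.** $\nabla^2f$ is locally Lipschitz and positive definite at every point, and $f$ has a minimizer $x^*$.
* **G2.** There is a constant $C$ such that $\|x-x^*\|\le C(1+\|x'-x^*\|^2)$ whenever $f(x)=f(x')$.

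Every function in $\mathcal C(p,q)$ with $q\le2p$ satisfies Assumptions G. Assumption G2 also allows much faster growth, for example $\log f(x)\asymp\|x\|$.

By G1, $f$ grows at least linearly, so the level set $\Omega=\{x:f(x)\le f(x_0)\}$ is compact. It contains all the iterates. The constants in Lemmas 3.1–3.5 may depend on $f$, $x_0$, $\beta$ and $\varsigma$, but not on $k$.

The first lemma is the only place where G2 is used directly.

**Lemma 3.1.** Under Assumptions G, $\|x_{k+1}-x_k\|\to0$. Moreover, for each $\delta>0$,

$$\frac{\gamma_k}{\mu_k}\Big(1+\frac{\|y_k\|^2}{\mu_k}\Big)\to0 \tag{3.1}$$

as $k\to\infty$ through the indices with $\|u_k\|\ge\delta$.

*Proof.* By (2.1), $\alpha_k\gamma_k\to0$. Strong convexity on $\Omega$ and $f(x_{k+1})\le f(x_k)$ give $\|x_{k+1}-x_k\|^2\le C\alpha_k\gamma_k$, which proves the first claim.

If $\alpha_k<1$, the rejected point $x_k+(\alpha_k/\varsigma)u_k$ lies in a fixed ball containing $\Omega$. Let $L$ bound the Hessian on this ball. The failure of (2.1) gives $\alpha_k/\varsigma>2(1-\beta)\gamma_k/(L\|u_k\|^2)$, so $\gamma_k^2/\|u_k\|^2\le C\alpha_k\gamma_k$. If $\alpha_k=1$, then $\gamma_k=\alpha_k\gamma_k$. Thus $\gamma_k/(1+\|u_k\|)\to0$, and it suffices to show that

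$$\frac{\|u_k\|}{\mu_k}+\frac{\|u_k\|\,\|y_k\|^2}{\mu_k^2}\quad\text{is bounded for }\|u_k\|\ge\delta. \tag{3.2}$$

For any fixed $R$, this holds on the range $\delta\le\|u_k\|\le R$, where $\mu_k\ge C^{-1}\|u_k\|^2$ and $\|y_k\|\le C\|u_k\|$.

Let $\|u_k\|>R$, and let $r$ be the distance from $x^*$ to the surface $\{f=f(\bar x_k)\}$. If $R$ is large, G2 implies $r\ge2\|x_k-x^*\|$ and $\|u_k\|\le Cr^2$. The ball of radius $r$ about $x^*$ lies in $\{f\le f(\bar x_k)\}$, so convexity gives $g(\bar x_k)^T(\bar x_k-x^*)\ge r\|g(\bar x_k)\|$. Hence

$$\mu_k\ge g(\bar x_k)^Tu_k\ge\tfrac r2\|g(\bar x_k)\|.$$

For large $R$ we also have $g(\bar x_k)^Tu_k\ge f(\bar x_k)-f(x_k)\ge C^{-1}\|u_k\|$. This bounds the first term in (3.2). It also shows that $\|g(\bar x_k)\|\ge C^{-1}$. Since $g_k$ is bounded, $\|y_k\|\le C\|g(\bar x_k)\|$, and so $\|y_k\|/\mu_k\le C/r$. This bounds the second term. $\square$

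For positive definite $W$ and $G$, define

$$\Psi(W,G)=3\log\det(W+G)-\log\det W-2\log\det(W+3G). \tag{3.3}$$

This function is invariant under simultaneous congruence of $W$ and $G$. Monotonicity of the determinant gives

$$-2N\log3\le\Psi(W,G)-\log\frac{\det(W+G)}{\det W}\le0, \tag{3.4a}$$
$$|\Psi(W,G')-\Psi(W,G)|\le5N\delta\quad\text{if } e^{-\delta}G\preceq G'\preceq e^{\delta}G. \tag{3.4b}$$

In particular, $\Psi\ge-2N\log3$. Put

$$G_k=\int_0^1\nabla^2f(x_k+tu_k)\,dt,\qquad \omega_k=\frac{\|(W_k+G_k)^{-1}(W_k-G_k)u_k\|_{G_k}}{\|u_k\|_{G_k}},$$

so that $y_k=G_ku_k$.

**Lemma 3.2.** Under G1,

$$\Psi(W_{k+1},G_k)\le\Psi(W_k,G_k)-\log\big(1+\omega_k^2/9\big). \tag{3.5}$$

*Proof.* Choose coordinates in which $G_k=I$, drop the index $k$, and write $+$ for $k+1$. Then $y=u$, $\mu=\|u\|^2$ and $g=-Wu$. We have

$$W_+=W'+uu^T/\mu,\qquad W'=W-gg^T/\gamma,\qquad W'u=0. \tag{3.6}$$

For a function $\varphi$ of the eigenvalues $\lambda$ of $W$, let $\langle\varphi\rangle=u^T\varphi(W)u/\mu$. This is a weighted average. For $t>0$,

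$$\frac{\det(W'+tI)}{\det(W+tI)}=1-\frac{g^T(W+tI)^{-1}g}{\gamma}=\frac\mu\gamma\Big\langle\frac{t\lambda}{\lambda+t}\Big\rangle,\qquad \frac{\det(W_++tI)}{\det(W'+tI)}=\frac{1+t}{t}. \tag{3.7}$$

Put $a=2\lambda/(1+\lambda)\in(0,2)$ and $\bar a=\langle a\rangle$. Then $4\lambda/(\lambda+3)=b(a)$, where $b(a)=2a/(3-a)$. By (2.3a) and (3.7) with $t=1,3$,

$$\exp\big(\Psi(W,I)-\Psi(W_+,I)\big)=\langle b(a)\rangle^2/\bar a^3 .$$

Let $V=\langle(a-\bar a)^2\rangle$. On $(0,2)$ we have $b''\ge4/9$ and $0<b<4$. Therefore

$$\langle b(a)\rangle\ge b(\bar a)+\tfrac29V\ge b(\bar a)(1+V/18).$$

Also,

$$\frac{b(\bar a)^2}{\bar a^3}=\frac{4}{4-(1-\bar a)^2(4-\bar a)}\ge1+\frac{(1-\bar a)^2}{2}.$$

Since $\omega^2=\langle(a-1)^2\rangle=V+(1-\bar a)^2$, these two inequalities give (3.5). $\square$

Let $\Psi_k=\Psi(W_k,\nabla^2f(x_k))$. If $\|u_k\|\le1$, the Hessians at $x_k$ and $x_{k+1}$ differ from $G_k$ by $O(\|u_k\|)$, and all three matrices are uniformly positive definite. By (3.4b) and (3.5), there is a constant $C_1$ such that

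$$\Psi_{k+1}-\Psi_k\le-\log\big(1+\omega_k^2/9\big)+C_1\|u_k\|\qquad\text{if }\|u_k\|\le1. \tag{3.8}$$

For $\varepsilon\in(0,1)$, call iteration $k$ *$\varepsilon$-quiet* if $\|u_k\|\le\varepsilon$ and $\omega_k\le\varepsilon$. We show first that all other late iterations lower the potential by a fixed amount.

**Lemma 3.3.** Under Assumptions G, for each $\varepsilon\in(0,1)$ there is $\eta>0$ such that $\Psi_{k+1}\le\Psi_k-\eta$ for all sufficiently large $k$ that are not $\varepsilon$-quiet.

*Proof.* Let $\eta=\frac12\log(1+\varepsilon^2/9)$ and $\delta=\min\{\varepsilon,\eta/C_1\}$. If $\|u_k\|<\delta$, then $\omega_k>\varepsilon$ and (3.8) applies.

Now let $\|u_k\|\ge\delta$. By (3.4), the difference between $\Psi_k$ and $\log\big(\det(W_k+I)/\det W_k\big)$ is bounded uniformly in $k$. By (2.2),

$$\det(W_{k+1}+I)\le\big(1+\|y_k\|^2/\mu_k\big)\det(W_k+I).$$

Together with (2.3a), this gives

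$$\Psi_{k+1}-\Psi_k\le C+\log\Big[\frac{\gamma_k}{\mu_k}\Big(1+\frac{\|y_k\|^2}{\mu_k}\Big)\Big].$$

The right side tends to $-\infty$ by Lemma 3.1. $\square$

A run of quiet iterations may be very long, because $W_k$ may have very large eigenvalues. The errors $C_1\|u_k\|$ in (3.8) could then accumulate. To exclude this we describe such runs in terms of

$$z_k=\gamma_k/\mu_k-1.$$

**Lemma 3.4.** Under G1, the following holds for all sufficiently small $\varepsilon$. If iteration $k$ is $\varepsilon$-quiet, then $\alpha_k=1$ and $z_k\ge-2\varepsilon$. If iteration $k+1$ is also $\varepsilon$-quiet, then

$$\gamma_{k+1}/\mu_k\ge2z_k^2+z_k-2\varepsilon(1+z_k)^2, \tag{3.9a}$$
$$\sqrt{\mu_{k+1}/\mu_k}=|z_k|+O\big(\varepsilon(1+z_k)\big). \tag{3.9b}$$

The implied constant is independent of $\varepsilon$ and of $W_k$.

*Proof.* We use the coordinates and notation of Lemma 3.2. For every $\lambda>0$ we have $\lambda\ge2a-1$ and $1/\lambda\ge3-2a$, both being equivalent to $(\lambda-1)^2\ge0$. Since $|\bar a-1|\le\omega\le\varepsilon$,

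$$1+z=\langle\lambda\rangle\ge1-2\varepsilon,\qquad\langle1/\lambda\rangle\ge1-2\varepsilon. \tag{3.10}$$

Taylor's formula gives $f(x+u)-f(x)=-\gamma+\frac12\mu(1+O(\varepsilon))$. As $\beta<\frac12$, the unit step is accepted. Hence $g_+=g+u$ and $u^Tg_+=-z\mu$.

Let $Q=I-uu^T/\mu$. Then $Qg_+=g+(1+z)u$, and (2.3b) gives

$$\frac{\gamma_+}{\mu}=z^2+\frac{\|g+(1+z)u\|_{W^{-1}}^2}{\mu}=z^2-(1+z)+(1+z)^2\langle1/\lambda\rangle.$$

With (3.10), this proves (3.9a).

Put $M=W+I$ and $M_+=W_++I$. By (3.6), $M_+u=2u$, and $M_+M^{-1}g$ equals $\chi g$ plus a multiple of $u$. Here, by (3.7),

$$\chi=1-\frac{g^TM^{-1}g}{\gamma}=\frac{\bar a}{2(1+z)}.$$

It follows that $QM_+^{-1}g_+=QM_+^{-1}g=\chi^{-1}QM^{-1}g$. The identity $2M^{-1}g=-u-M^{-1}(W-I)u$ shows that $\|2QM^{-1}g\|\le\varepsilon\|u\|$. Since also $u^TM_+^{-1}g_+=-z\mu/2$, we obtain

$$-2M_+^{-1}g_+=zu+O\big(\varepsilon(1+z)\|u\|\big). \tag{3.11}$$

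Both iterations are quiet, so $G_+=I+O(\varepsilon)$ in the present coordinates. The inverses of $W_++G_+$ and $M_+$ have norm $O(1)$. Consequently

$$(W_++G_+)^{-1}(W_+-G_+)=I-2(W_++G_+)^{-1}G_+=I-2M_+^{-1}+O(\varepsilon).$$

Since $\omega_+\le\varepsilon$, this yields

$$-2M_+^{-1}g_+=2M_+^{-1}W_+u_+=u_++(I-2M_+^{-1})u_+=u_++O(\varepsilon\|u_+\|).$$

Compare this with (3.11). Using $\sqrt{\mu_+}=(1+O(\varepsilon))\|u_+\|$ and $|z|\le1+z$, we get (3.9b). $\square$

**Lemma 3.5.** Under G1, there is a constant $C_2$ such that the following holds for all sufficiently small $\varepsilon$. If the iterations $i,\dots,j$ are all $\varepsilon$-quiet, then

$$\sum_{k=i}^j\|u_k\|\le C_2\max_{i\le k\le j}\|x_{k+1}-x_k\|. \tag{3.12}$$

*Proof.* Put $X_k=\sqrt{\mu_k}$. On quiet iterations $X_k$ is uniformly comparable with $\|u_k\|=\|x_{k+1}-x_k\|$. All indices below lie in $[i,j]$. By (3.9b),

$$z_k<\tfrac12\quad\Longrightarrow\quad X_{k+1}\le\tfrac23X_k. \tag{3.13a}$$

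Suppose that $z_k\ge\frac12$. Then $1+z_k\le3z_k$, and (3.9) gives

$$\frac{X_{k+1}}{X_k}=(1+O(\varepsilon))z_k,\qquad z_{k+1}=\frac{\gamma_{k+1}}{\mu_{k+1}}-1\ge(1-O(\varepsilon))\Big(1+\frac1{z_k}\Big).$$

In particular, $z_{k+1}\ge\frac12$ and $z_kz_{k+1}\ge\frac32(1-O(\varepsilon))$. Hence

$$z_k\ge\tfrac12\quad\Longrightarrow\quad z_{k+1}\ge\tfrac12\ \text{ and }\ X_{k+2}\ge\tfrac43X_k. \tag{3.13b}$$

Thus $X_k$ decreases geometrically until the first index with $z_k\ge\frac12$, if there is one. From there on, its even and odd subsequences increase geometrically. The three geometric sums are together at most $(3+4+4)\max X_k$. $\square$

**Theorem 3.1.** Let Assumptions G hold. For every $x_0$ and every $W_0\succ0$, the iterates of Algorithm B converge to $x^*$. Moreover, $\alpha_k=1$ for all large $k$, and the sequences $\{W_k\}$ and $\{W_k^{-1}\}$ are bounded.

*Proof.* Fix a sufficiently small $\varepsilon$, and take $\eta$ from Lemma 3.3. By (3.8), (3.12) and Lemma 3.1, a run of $\varepsilon$-quiet iterations that starts late enough raises $\Psi_k$ by at most $\eta/2$, whatever its length. Every other late iteration lowers $\Psi_k$ by at least $\eta$. Since $\Psi_k$ is bounded below,

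$$\text{all but finitely many iterations are }\varepsilon\text{-quiet}. \tag{3.14}$$

Hence $\alpha_k=1$ eventually, and $\sum\|u_k\|<\infty$ by (3.12). By (3.8), $\Psi_k$ is bounded above. By (3.4), so is $\det(I+W_k^{-1})$, and therefore $\{W_k^{-1}\}$ is bounded.

Let $m_k$ be the least number $m\ge1$ with $W_k\preceq mG_k$. The decomposition (3.6) shows that $W_{k+1}\preceq m_kG_k$. For large $k$ this gives

$$m_{k+1}\le\big(1+C\|u_k\|+C\|u_{k+1}\|\big)m_k.$$

So $\{W_k\}$ is bounded. Finally $g_k=-W_ku_k\to0$, which implies $x_k\to x^*$. $\square$

## 4 Local convergence

The recurrence (3.9) also gives the rate of convergence, with no further assumption.

**Theorem 4.1.** Under Assumptions G, $\|x_{k+1}-x^*\|/\|x_k-x^*\|\to0$.

*Proof.* Statement (3.14) holds for every sufficiently small $\varepsilon$. Hence $\liminf z_k\ge0$, and (3.9) holds with $\varepsilon$ replaced by a sequence tending to zero. We have $z_k<\frac12$ for all large $k$, since otherwise (3.13b) would make $\{u_k\}$ unbounded.

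Suppose that $z_k\to\zeta>0$ along a subsequence. Along it, (3.9) gives

$$1+z_{k+1}=\frac{\gamma_{k+1}/\mu_k}{\mu_{k+1}/\mu_k}\ge2+\frac1\zeta-o(1),$$

which contradicts $z_{k+1}<\frac12$. Thus $z_k\to0$, and (3.9b) gives $\|u_{k+1}\|=o(\|u_k\|)$. For large $k$,

$$x^*-x_k=\sum_{j\ge k}u_j=u_k+o(\|u_k\|),$$

and the result follows. $\square$

**Remark 2.** A small change of Step 4 makes G2 unnecessary. Put $t_k=\min\{1,1/\|u_k\|\}$ and use

$$y_k=\big(g(x_k+t_ku_k)-g_k\big)/t_k.$$

Then $\mu_k\ge C^{-1}\|u_k\|^2$ and $\|y_k\|\le C\|u_k\|$ for all $k$, as in the setting of [2], so (3.2) is immediate. Iterations with $\|u_k\|\le1$ are unchanged. Theorems 3.1 and 4.1 therefore hold for this variant under G1 alone.

## 5 A counterexample for faster growth

Fix $\beta$, $\varsigma$ and exponents $p\ge1$, $q>2p$. If $p=1$, we increase $p$ slightly, which only shrinks $\mathcal C(p,q)$. So we may assume $p>1$.

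The objective will equal $\frac12\|x\|^2$ on the unit ball, which will contain all the iterates. At each distant point $\bar x_k$ we prescribe a gradient that is almost orthogonal to $u_k$. The update then produces a much longer trial step along almost the same line.

Let $f_0(x)=\phi(\|x\|)$, where $\phi(0)=\phi'(0)=0$ and $\phi''$ is smooth and positive, with $\phi''=1$ on $[0,1]$ and $\phi''(r)=r^{p-2}$ for $r\ge2$. Then $f_0$ is a $C^\infty$ function in $\mathcal C(p,p)$, and it is strongly convex if $p\ge2$. There is $C_0\ge1$ such that

$$\|\nabla f_0(x+u)-x\|\le C_0\|u\|^{p-1}\qquad\text{for }\|x\|\le1\le\|u\|. \tag{5.1}$$

We choose the parameters in the following order.

* Take $\theta\in\big(2\varsigma(1-\beta),\,2(1-\beta)\big)$ with $\theta\ne1$, and put $\kappa=|1-\theta|\in(0,1)$.
* Take $\sigma_0>0$ with $C_0\sigma_0\le\frac18$ and $4\sigma_0\le1-\sqrt\kappa$.
* Take $\rho\in(1,\,2-2p/q)$. This is where $q>2p$ is needed.
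* Take an integer $s\ge1$ such that
$$\nu:=\tfrac12(\rho+p\rho^{-s})<1-p/q,\qquad\rho^{-s}<p/q, \tag{5.2}$$
and put $N=2s+2$.
* For a large $\Lambda$, put $\Lambda_k=\Lambda^{\rho^k}$ for $k\ge-s$. For $k\ge0$, let $\ell_k$ be the number in $[\Lambda_k,\Lambda_k/\varsigma)$ of the form $\theta\varsigma^{-j}$ with $j$ a positive integer.

In this section, $O(\cdot)$ and $o(\cdot)$ refer to $\Lambda\to\infty$ and are **uniform in all indices**. We repeatedly use the facts that, for fixed $C,\delta>0$,

$$C^k\ell_k^{-\delta}=o(1),\qquad \ell_k/\ell_{k+1}=O(\ell_k^{1-\rho}). \tag{5.3}$$

**Lemma 5.1.** For all sufficiently large $\Lambda$, there are $x_k,y_k\in\mathbb R^N$ and $W_k\succ0$ satisfying (2.2), with $g_k=x_k$, $u_k=-W_k^{-1}x_k$, $\gamma_k=-x_k^Tu_k$ and $\mu_k=y_k^Tu_k$, that have the following properties. Here $e_k=u_k/\|u_k\|$ and $\sigma_k=-x_k^Te_k$.

(i) $\|u_k\|=\ell_k\sigma_k$ and $x_{k+1}=x_k+\theta\sigma_ke_k$. Moreover, $\kappa^{2k}\sigma_0\le\sigma_k\le\kappa^{k/2}\sigma_0$ and $\frac12\le\|x_k\|\le1$.

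(ii) $\mu_k=\ell_k^p$ and $\|y_k\|=o(\mu_k^{1-1/q})$.

(iii) $y_j^Tu_k=o(\max\{\mu_j,\mu_k\})$ for $j\ne k$.

*Proof.* Write $H_k=W_k^{-1}$. Take unit vectors $x_0,e_0$ with $x_0^Te_0=-\sigma_0$, and set

$$W_0=I-e_0e_0^T+\frac{x_0x_0^T}{\ell_0\sigma_0^2}.$$

This is the BFGS update of $I$ for the pair $(\ell_0\sigma_0e_0,\,-x_0)$. Hence $W_0\succ0$ and $u_0=\ell_0\sigma_0e_0$. For large $\Lambda$ we have $\|W_0\|\le2$, and (2.3b) gives $\|H_0\|\le\ell_0+O(1)\le4\ell_0$.

We construct $y_k$ in the form

$$y_k=\frac{\ell_k^p}{\|u_k\|}(e_k+T_kw_k), \tag{5.4}$$

where $w_k$ is a unit vector orthogonal to $e_j$ for $\max\{0,k-s\}\le j\le k$. This gives $\mu_k=\ell_k^p$. Along with (i), we maintain the bounds $\|H_k\|\le4\ell_k$ and $1\le T_k\le\ell_k$. Suppose that the construction has reached $x_k$ and $W_k$.

*Choice of $w_k$.* For $j<k$, (5.4) gives $\|y_j\|^2/\mu_j\le2\ell_j^p/\sigma_j^2$. By (5.3), for large $\Lambda$,

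$$\|W_0\|+\sum_{0\le j<k-s}\|y_j\|^2/\mu_j\le\Lambda_{k-s}^p.$$

By (2.2), $W_k$ is thus bounded above by $\Lambda_{k-s}^pI$ plus a positive semidefinite matrix of rank at most $s$. So at least $N-s=s+2$ eigenvalues of $W_k$ are at most $\Lambda_{k-s}^p$. The span of their eigenvectors contains a unit vector $w_k$ satisfying the required orthogonality conditions, of which there are at most $s+1$. For $h=w_k^TH_kw_k$ we have

$$\Lambda_{k-s}^{-p}\le h\le4\ell_k. \tag{5.5}$$

*Choice of $T_k$.* Define $x_{k+1}$ as in (i). Then

$$|e_k^Tx_{k+1}|=\kappa\sigma_k,\qquad\|x_{k+1}\|^2=\|x_k\|^2-\theta(2-\theta)\sigma_k^2\le1,\qquad\|x_{k+1}-x_0\|\le\frac{2\sigma_0}{1-\sqrt\kappa}\le\frac12.$$

Let $T>0$ range over the interval on which $\frac12\ell_{k+1}\le hT^2\le2\ell_{k+1}$, and use $T$ in place of $T_k$ in (5.4). With $Q=I-e_ke_k^T$, formula (2.3b) becomes

$$H_{k+1}=(Q-Te_kw_k^T)H_k(Q-Tw_ke_k^T)+\frac{\|u_k\|^2}{\mu_k}e_ke_k^T=hT^2\,(e_ke_k^T+E), \tag{5.6}$$

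where the second equality defines $E$. We have $\|H_k\|\le4\ell_k$, $\|H_kw_k\|\le2\sqrt{h\ell_k}$ and $\|u_k\|^2/\mu_k\le\ell_k$. Hence

$$\|E\|=O\big(\sqrt{\ell_k/\ell_{k+1}}\big)=o(\sigma_k^2).$$

It follows that $\|H_{k+1}\|\le4\ell_{k+1}$, and that

$$\|u_{k+1}\|=hT^2\kappa\sigma_k(1+o(1)),\qquad\gamma_{k+1}=hT^2\kappa^2\sigma_k^2(1+o(1)).$$

The quotient $\|u_{k+1}\|^2/\gamma_{k+1}=hT^2(1+o(1))$ is continuous in $T$. It therefore equals $\ell_{k+1}$ for some $T=T_k$ in our interval. Since $\sigma_{k+1}=\gamma_{k+1}/\|u_{k+1}\|$, this choice gives

$$\|u_{k+1}\|=\ell_{k+1}\sigma_{k+1},\qquad\sigma_{k+1}=\kappa\sigma_k(1+o(1))\in[\kappa^2\sigma_k,\sqrt\kappa\,\sigma_k].$$

By (5.5), $T_k^2\ge\ell_{k+1}/(8\ell_k)\ge1$ and $T_k^2\le2\ell_{k+1}\Lambda_{k-s}^p=O(\ell_k^{2\nu})$. As $\nu<1$, we have $T_k\le\ell_k$. This completes the induction and proves (i). By (5.2) and (5.3),

$$\|y_k\|=O\big(\ell_k^{p-1+\nu}/\sigma_k\big)=o\big(\ell_k^{p-p/q}\big),$$

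which proves (ii).

*Proof of (iii) for $j>k$.* If $j-k\le s$, then $w_j\perp u_k$, so

$$|y_j^Tu_k|\le\mu_j\frac{\|u_k\|}{\|u_j\|}\le\mu_j\frac{\ell_{j-1}}{\ell_j\sigma_j}=o(\mu_j).$$

If $j-k>s$, then $\|u_k\|\le\ell_k=O(\ell_j^{\rho^{-s}})=o(\mu_j^{1/q})$ by (5.2). The claim follows from (ii).

*Proof of (iii) for $j<k$.* For any vector $\xi$, the Cauchy–Schwarz inequality gives

$$(u_k^T\xi)^2\le\gamma_k\|\xi\|_{H_k}^2,\qquad\text{that is,}\qquad|e_k^T\xi|\le\|\xi\|_{H_k}/\sqrt{\ell_k}.$$

The first equality in (5.6) then yields

$$\|\xi\|_{H_{k+1}}\le\|\xi\|_{H_k}+|e_k^T\xi|\Big(\|e_k\|_{H_k}+T_k\sqrt h+\frac{\|u_k\|}{\sqrt{\mu_k}}\Big)\le\Big(4+\sqrt{2\ell_{k+1}/\ell_k}\Big)\|\xi\|_{H_k}.$$

For large $\Lambda$ this implies $H_{k+1}/\ell_{k+1}\preceq4H_k/\ell_k$ for every $k$. The secant equation gives $y_j^TH_{j+1}y_j=\mu_j$, and $\gamma_k=\ell_k\sigma_k^2\le\ell_k$. Therefore

$$(y_j^Tu_k)^2\le\gamma_k\,y_j^TH_ky_j\le4^k\,\ell_k^2\,\frac{\mu_j}{\ell_{j+1}}\le4^k\ell_k^{p+1}=o(\mu_k^2),$$

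because $p>1$. $\square$

It remains to realize these data by a convex function.

**Theorem 5.1.** Let $p\ge1$, $q>2p$, $\beta\in(0,\frac12)$ and $\varsigma\in(0,1)$. There are a dimension $N=N(p,q)$, a $C^\infty$ function $f\in\mathcal C(p,q)$ on $\mathbb R^N$, and a point $x_0$ such that the iterates of Algorithm B with $W_0=I$ converge to a point where $\nabla f\ne0$. The function is quadratic on $\{f\le f(x_0)\}$, and it is strongly convex if $p\ge2$.

*Proof.* Take the sequences of Lemma 5.1 with $\Lambda$ large. Then $\|u_k\|\ge1$ for all $k$. Put $\bar x_k=x_k+u_k$ and

$$a_k=x_k+y_k-\nabla f_0(\bar x_k),\qquad L_k(x)=a_k^Tx-\tfrac12\mu_k,\qquad F_0=\max\Big\{0,\ \sup_kL_k\Big\}.$$

By (5.1),

$$\|a_k-y_k\|\le C_0\|u_k\|^{p-1}\le C_0\ell_k^{p-1}. \tag{5.7}$$

With Lemma 5.1(ii), this gives $\|a_k\|\le\mu_k^{1-1/q}$. Hence $L_k(x)>0$ is possible only if $\mu_k<(2\|x\|)^q$. So $F_0$ is locally a maximum of finitely many affine functions. It is convex, it vanishes for $\|x\|\le2$, and

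$$0\le F_0(x)\le2^{q-1}\|x\|^q.$$

We claim that $F_0=L_k$ on the unit ball about $\bar x_k$. Let $x$ lie in this ball, so that $\|x-u_k\|\le2$. By (5.7) and the choice of $\sigma_0$,

$$L_k(x)\ge\mu_k-C_0\sigma_k^p\mu_k-2\|a_k\|-\tfrac12\mu_k\ge\tfrac14\mu_k.$$

For $j\ne k$, Lemma 5.1(iii) and (5.7) give

$$|a_j^Tx|\le|y_j^Tu_k|+C_0\ell_j^{p-1}\ell_k+2\|a_j\|=o(\max\{\mu_j,\mu_k\}).$$

So $L_j(x)<\frac14\mu_k$ for $j<k$, and $L_j(x)<0$ for $j>k$. This proves the claim.

Let $F$ be the convolution of $F_0$ with a smooth probability density supported in the ball of radius $\frac12$, and put $f=f_0+F$. The function $F$ is smooth, convex and nonnegative. It vanishes on the unit ball, grows at most like $\|x\|^q$, and satisfies $\nabla F(\bar x_k)=a_k$. Therefore $f\in\mathcal C(p,q)$, $f$ is strongly convex if $p\ge2$, and

$$\nabla f(x_k)=x_k,\qquad\nabla f(\bar x_k)-\nabla f(x_k)=y_k.$$

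We check the line search. The functions $f$ and $\frac12\|x\|^2$ agree on the unit ball, and both exceed $\frac12\ge f(x_k)$ outside it. So the test (2.1) has the same outcome for both. Since $\|u_k\|^2/\gamma_k=\ell_k$, a step size $\alpha$ is accepted exactly when $\alpha\ell_k\le2(1-\beta)$. By the choice of $\theta$ and $\ell_k$, backtracking returns $\alpha_k=\theta/\ell_k$. This gives the point $x_{k+1}$ of Lemma 5.1.

Thus Algorithm B, started from $x_0$ and $W_0$, generates the sequences of Lemma 5.1. Since $\sum\sigma_k<\infty$, the iterates converge to a point $x_\infty$, and

$$\|\nabla f(x_\infty)\|=\|x_\infty\|\ge\tfrac12.$$

The initial level set is the unit ball. Finally, the change of variables $x\mapsto W_0^{1/2}x$ turns $W_0$ into $I$ and preserves all the stated properties. $\square$

Adding variables that the constraints fix at zero turns this example into an instance of (1.1) on which Algorithm A of [15] fails. Theorems 3.1 and 5.1 together give the threshold.

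**Theorem 5.2.** Fix $\beta\in(0,\frac12)$, $\varsigma\in(0,1)$ and $1\le p\le q$. Algorithm B terminates at or converges to the minimizer for every dimension, every $f\in\mathcal C(p,q)$, every $x_0$ and every $W_0\succ0$ if and only if $q\le2p$. Within the strongly convex members of $\mathcal C(2,q)$, this holds if and only if $q\le4$.

**Remark 3.** The dimension in our construction tends to infinity as $q$ decreases to $2p$. We have not determined the threshold in a fixed dimension, and the convergence theorems do not cover nonlinear constraints.
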